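# Bounded Reachability for Parallel Recursive Programs with Shared Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recursive threads that run in parallel and interact only through resource counters, which can be incremented and reset but never tested. For one thread, Lang and Löding showed how to decide whether a single bound on the counters suffices to reach a regular target set from every configuration of a regular initial set. They left parallel systems open. We prove that this bounded reachability problem is $\Sigma^0_2$-complete for one fixed system with two threads and one shared counter, where the only input is the regular initial set of one thread. We then classify all architectures. An architecture fixes finitely many threads and the counters that each may increment or reset. For initial and target sets that are finite unions of products of regular languages, the problem is decidable if the relation "may reset a counter that the other may increment" between distinct threads is acyclic. Otherwise it is $\Sigma^0_2$-complete.

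## 1 Introduction

Pushdown systems are a standard model of recursive programs, and their reachable configurations have been known to form regular sets since the work of Büchi [Büc64]. For several threads, the situation depends on how the threads interact. Reachability is undecidable for two recursive threads with rendezvous [Ram00] or with unrestricted locks [KIG05]. It is decidable for independent threads and, more generally, for ground tree rewriting systems [DT90].

Lang and Löding [LL13] added resource consumption to the sequential model. The rules of their resource prefix replacement systems increment and reset counters, as in the B-automata of [BC06, Col09]. The counters never disable a rule. They only determine the cost of a path, which is the largest counter value on it. The bounded reachability problem asks whether all initial configurations can reach a target set with uniformly bounded cost. Its decidability for regular sets is the main result of [LL13]. The proof adapts a saturation procedure for ground tree rewriting, and the article ends by asking about reactive and parallel systems. Boundedness games on pushdown graphs were studied in [CF13, Lan14], and the logical framework was developed further in [LLM14]. Recursive parallelism has been combined with reversal-bounded counters [HL16], but we know of no earlier result on bounded reachability for recursive threads that share resource counters.

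We determine how far the theorem of Lang and Löding extends to a fixed number of threads. It already fails for two threads and one counter. The system in our proof is fixed, the second thread always starts in the same configuration, and the goal is just that both threads terminate. The cause of undecidability is that each thread can refresh a resource used by the other. Every cycle of such dependencies makes the problem $\Sigma^0_2$-complete. Without a cycle it is decidable, for any number of threads and counters and for finite unions of products of regular sets.

The classical undecidability proofs synchronize two stacks and simulate a machine. This approach is not available here, because the bound is existentially quantified and a generous bound tolerates errors of synchronization. In fact, we show that above some threshold every achievable bound is achieved by a path of linear length. Instead, we let the initial configuration contain a claimed computation, with a unary weight attached to each letter. The second thread lends resets to the first, which enables the first to compare weights. A large cost is only possible if the weights in the two halves of the configuration alternate in size. This induces an exact matching of positions, which is used to verify the computation. Obtaining exact counts from blocks of different magnitudes is also the idea behind the undecidability of MSO+U, proved by Bojańczyk, Parys and Toruńczyk [BPT16]. Their argument uses alternating set quantifiers over infinite words, whereas we have only the choice of one finite path.

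For the positive result, we regard resets as messages that may be lost. Atig, Bouajjani and Touili [ABT08] decided ordinary reachability for acyclic networks of pushdown systems with lossy channels. We need in addition one bound that works for infinitely many initial configurations. For this purpose, we compute, thread by thread, the minimal supplies of resets under which such a bound exists. The computation combines the result of [LL13] with the method of Valk and Jantzen [VJ85, Gou09].

Section 2 defines the model, and Section 3 collects the known results that we use. Section 4 contains the lower bound and Section 5 the decision procedure. In Section 6 we bound the length of paths and complete the classification. Section 7 concludes.

## 2 Parallel Resource Prefix Replacement Systems

Let $\Gamma$ be a finite set of counters. An *operation* is a function $f:\Gamma\to\{\mathtt i,\mathtt r,\mathtt n\}$. It increments a counter $c$, resets it to zero, or leaves it unchanged, according to $f(c)$. The *cost* of a sequence of operations is the largest counter value that occurs when all counters start at zero. Equivalently, it is the least $k$ such that, for every $c$, each factor without a reset of $c$ has at most $k$ increments of $c$. In particular, reversing a sequence preserves its cost.

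**Definition 2.1.** A *resource prefix replacement system* (RPRS) [LL13] over $\Gamma$ consists of a finite alphabet $\Sigma$ and finitely many rules $u\xrightarrow{f}v$, where $u\in\Sigma^+$, $v\in\Sigma^*$ and $f$ is an operation. Such a rule leads from a configuration $uw$ to $vw$ and executes $f$.

A *parallel RPRS* is a tuple $(\mathfrak R_1,\dots,\mathfrak R_m)$ of RPRS over the same $\Gamma$, called *threads*. A configuration is a tuple $\bar u=(u_1,\dots,u_m)$ of words. A step applies a rule of one thread $\mathfrak R_j$ to $u_j$ and executes its operation.

For a set $B$ of configurations, $\mathrm{cost}(\bar u,B)$ is the least cost of a path from $\bar u$ into $B$, or $\infty$ if there is no such path.

As an example with one counter, let the first thread have the rules $a\xrightarrow{\mathtt i}\varepsilon$ and $b\xrightarrow{\mathtt r}\varepsilon$. On its own, it erases $a^nb^n$ with cost $n$. Let the second thread have the rules $X\xrightarrow{\mathtt r}XI$, $X\xrightarrow{\mathtt n}\varepsilon$ and $I\xrightarrow{\mathtt i}\varepsilon$. It can provide one reset for each $a$, and later remove one $I$ for each $b$. Thus $(\varepsilon,\varepsilon)$ is reachable from $(a^nb^n,X)$ with cost at most $1$. We think of the resets of the second thread as a loan that the first thread has to repay.

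### 2.1 Bounded Reachability and Architectures

A set of configurations is *recognizable* if it is a finite union of products $L_1\times\dots\times L_m$ of regular languages. Such sets are given by finite automata for the factors.

**Definition 2.2 (Bounded Reachability).** A set $B$ is *boundedly reachable* from $A$ if there is a $k\in\mathbb N$ with $\mathrm{cost}(\bar u,B)\le k$ for all $\bar u\in A$.

We group systems by the access that threads have to counters.

**Definition 2.3 (Architecture).** An *architecture* consists of a number $m\ge1$, a finite set $\Gamma$, and sets $\mathrm{Inc}_j,\mathrm{Res}_j\subseteq\Gamma$ for $1\le j\le m$. A parallel RPRS with $m$ threads over $\Gamma$ *conforms* to it if thread $j$ increments only counters in $\mathrm{Inc}_j$ and resets only counters in $\mathrm{Res}_j$. The *supply graph* has the vertices $1,\dots,m$ and an edge $j\to l$ whenever $j\ne l$ and $\mathrm{Res}_j\cap\mathrm{Inc}_l\ne\emptyset$.

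The *bounded reachability problem* of an architecture asks, for a conforming system and recognizable sets $A$ and $B$, whether $B$ is boundedly reachable from $A$.

The supply graph has no loops, so private counters never create edges. For instance, it is acyclic if all threads consume common resources but only one thread refreshes them.

## 3 Cost Functions, Subwords and Pushdown Runs

For a function $g$ from words to $\mathbb N\cup\{\infty\}$, let $[g\le k]$ be the set of words with value at most $k$. We write $g\approx h$ if $g$ and $h$ are bounded on the same sets of words.

A *B-automaton* is a nondeterministic finite automaton with an operation on each transition. It maps a word to the least cost of an accepting run. An *S-automaton* can also check a counter when resetting it. It maps a word to the supremum, over the accepting runs, of the least checked value. Here $\inf\emptyset=\infty$ and $\sup\emptyset=0$. A function is *regular* if it is $\approx$-equivalent to the function of a B-automaton, and *effectively regular* if such an automaton can be computed from the given data.

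**Theorem 3.1 (see [Col09]).** Functions of S-automata are effectively regular. Regular functions are effectively closed under $\min$ and $\max$. It is decidable whether a given B-automaton is bounded on a given regular language.

**Theorem 3.2 (see [LL13, Sections 4 and 5]).** For a single RPRS and a regular set $B$, the function $u\mapsto\mathrm{cost}(u,B)$ is effectively regular.

In the terminology of [LL13], this function is the value of the FO+RR formula $\exists y\,(By\wedge x\rightarrowtail^* y)$ on a resource automatic structure.

Let $\Lambda$ be a finite alphabet. We write $s\sqsubseteq s'$ if $s$ is a scattered subword of $s'$, and ${\downarrow}L$ for the set of subwords of words in $L$. Let $\mathcal D$ be the set of languages $D\subseteq\Lambda^*$ with $D={\downarrow}D$. An *ideal* is a product of *atoms* of the form $\{a,\varepsilon\}$ or $\Theta^*$, where $a\in\Lambda$ and $\emptyset\ne\Theta\subseteq\Lambda$.

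**Theorem 3.3 (see [Hig52, ACBJ04]).** Every $D\in\mathcal D$ is a finite union of ideals. Every infinite sequence $D_1,D_2,\dots$ in $\mathcal D$ has indices $j<l$ with $D_j\subseteq D_l$.

The second statement follows from the first by applying Higman's lemma twice, to sequences of atoms and to lists of such sequences. For an ideal $I$, let $I(n)$ be the word obtained by replacing each atom $\{a,\varepsilon\}$ by $a$ and each atom $\Theta^*$ by $\vartheta^n$, where $\vartheta$ lists the letters of $\Theta$. Then $I(n)\sqsubseteq I(n+1)$, and for $D\in\mathcal D$ we have

$$I\subseteq D\iff I(n)\in D\text{ for all }n.\tag{1}$$

For pumping arguments we use *pushdown systems*. They have rules $pX\xrightarrow{f}q\gamma$ with states $p,q$, a stack symbol $X$ and a stack word $\gamma$, so they are special RPRS. A run is *complete* if it ends with empty stack in one of a given set of final states.

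An RPRS with a regular target set $B$ is simulated by a pushdown system with a main state $p_0$ and a bottom symbol $\bot$. For a rule $u\xrightarrow{f}v$, it pops $u$ letter by letter, and in the last of these steps it pushes $v$, executes $f$ and returns to $p_0$. From $p_0$ it may also start a *final check*, which empties the stack and verifies membership in $B$. All auxiliary steps leave the counters unchanged. Complete runs from $p_0u\bot$ then correspond to paths from $u$ into $B$.

A *phase of type $(p,X,q)$* is a factor of a run whose rules form a run from $pX$ to $q$ with empty stack. Each step of a complete run begins exactly one phase. If this step uses the rule $pX\to q\gamma$, the rest of the phase consists of $|\gamma|$ consecutive phases, its *children*. In this way, the phases of a complete run from $pw$ form a forest with $|w|$ roots.

## 4 Undecidability with a Shared Counter

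We construct two fixed threads over one counter, a *lender* and a *tester*. The *trace* of a path is its sequence of operations with $\mathtt n$ omitted. The traces of the parallel system are the shuffles of the traces of its threads.

### 4.1 Lending Resets

The lender nests two loans of opposite directions. It starts in $S$ and has the rules

$$\begin{array}{lllll}
S\xrightarrow{\mathtt n}X, & X\xrightarrow{\mathtt r}XI, & X\xrightarrow{\mathtt n}Y, & Y\xrightarrow{\mathtt i}YR, & Y\xrightarrow{\mathtt n}\varepsilon,\\
S\xrightarrow{\mathtt n}X', & X'\xrightarrow{\mathtt i}X'R, & X'\xrightarrow{\mathtt n}Y', & Y'\xrightarrow{\mathtt r}Y'I, & Y'\xrightarrow{\mathtt n}\varepsilon,\\
I\xrightarrow{\mathtt i}\varepsilon, & R\xrightarrow{\mathtt r}\varepsilon.
\end{array}$$

Its traces from $S$ to $\varepsilon$ form the set

$$H=\{\mathtt r^s\mathtt i^t\mathtt r^t\mathtt i^s\mid s,t\ge0\}\cup\{\mathtt i^s\mathtt r^t\mathtt i^t\mathtt r^s\mid s,t\ge0\},$$

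which is closed under reversal.

The next two lemmas show that the lender allows another thread to make two comparisons at once. We call a shuffle of two traces *paired* if each increment is immediately followed by a reset from the other trace. A paired shuffle has cost at most $1$.

**Lemma 4.1.** If $a\le d$ and $c\le b$, then each of $\mathtt i^a\mathtt r^b\mathtt i^c\mathtt r^d$ and $\mathtt r^d\mathtt i^c\mathtt r^b\mathtt i^a$ has a paired shuffle with a word of $H$.

*Proof.* We use $\mathtt r^a\mathtt i^c\mathtt r^c\mathtt i^a$ and $\mathtt i^a\mathtt r^c\mathtt i^c\mathtt r^a$, respectively. With the letters of the lender underlined, the shuffles are

$$(\mathtt i\underline{\mathtt r})^a(\underline{\mathtt i}\mathtt r)^c\,\mathtt r^{b-c}(\mathtt i\underline{\mathtt r})^c(\underline{\mathtt i}\mathtt r)^a\,\mathtt r^{d-a}
\quad\text{and}\quad
(\underline{\mathtt i}\mathtt r)^a\,\mathtt r^{d-a}(\mathtt i\underline{\mathtt r})^c(\underline{\mathtt i}\mathtt r)^c\,\mathtt r^{b-c}(\mathtt i\underline{\mathtt r})^a.\qquad\square$$

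**Lemma 4.2.** Let $k\ge1$, and let $\tau$ have a shuffle of cost at most $k$ with a word of $H$.

1. If $\tau=\mathtt i^a\mathtt r^d$, then $a\le3k^2(d+1)$.
2. If $\tau=\mathtt i^a\mathtt r^b\mathtt i^c\mathtt r^d$ with $a>k$ and $c>3k^2(d+1)$, then $a\le3k^2(d+1)$ and $c\le3k^2(b+d+1)$.

*Proof.* Let $s,t$ be the exponents of the word of $H$. We call the displayed powers in the two traces *blocks*. The *span* of a block is the factor of the shuffle from its first to its last letter. If the span of a block of increments contains $e$ resets, then the block has length at most $k(e+1)$. All these resets belong to the other trace.

If $\tau$ has $e$ resets in total, it follows that $s,t\le k(e+1)$. The lender has $s+t$ resets, so each increment block of $\tau$ has length at most $k(2k(e+1)+1)\le3k^2(e+1)$. This proves part 1 and the bound on $c$ in part 2.

For the bound on $a$, let $\beta_a,\beta_b,\beta_c,\beta_d$ be the blocks of $\tau$ and put $\delta=k(d+1)$. Two blocks *meet* if their spans overlap. Meetings cannot cross: if $\beta$ precedes $\beta'$ in $\tau$ and $\gamma$ precedes $\gamma'$ in the lender, it is impossible that $\beta$ meets $\gamma'$ and $\beta'$ meets $\gamma$. Moreover:

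$$\text{an increment block of the lender that does not meet }\beta_b\text{ has length at most }\delta.\tag{2}$$

Since $c>k(2\delta+1)$, the span of $\beta_c$ contains more than $2\delta$ resets. So $\beta_c$ meets a reset block $\gamma$ of the lender of length greater than $\delta$. Let $\gamma'$ be the increment block that carries the same exponent, $s$ or $t$. By (2), $\gamma'$ meets $\beta_b$. Hence $\gamma'$ precedes $\gamma$, which leaves two cases.

**1st case:** The lender uses $\mathtt i^s\mathtt r^t\mathtt i^t\mathtt r^s$, and $\gamma'$ is its first block. Then both traces begin with more than $k$ increments. So the shuffle has more than $k$ increments before its first reset, a contradiction.

**2nd case:** The lender uses $\mathtt r^s\mathtt i^t\mathtt r^t\mathtt i^s$, and $\gamma',\gamma$ are its two middle blocks. As $\gamma$ meets $\beta_c$, the last block does not meet $\beta_b$, and (2) gives $s\le\delta$. As $\gamma'$ meets $\beta_b$, the block $\gamma$ does not meet $\beta_a$. Therefore $a\le k(s+1)\le3k^2(d+1)$. $\square$

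### 4.2 Testing for Symmetry

Computations of Turing machines can be recognized by a regular condition together with two mirror conditions, as in the work of Baker and Book [BB74]. We let the tester check the mirror conditions.

We use the letters $0,1,\diamond$ and barred copies $\bar0,\bar1,\bar\diamond$, and call the two copies *tracks*. A *skeleton* is a word $\sigma\#\sigma'$, with $\sigma,\sigma'$ over these six letters, such that for each track the projections of $\sigma$ and of the reversal of $\sigma'$ belong to $\{0,1\}^*\diamond^3$, ignoring bars. It is *symmetric* if these two projections are equal for each track. A *weighting* of a skeleton inserts a word $*^x$ after each letter other than $\#$. The number $x\ge0$ is the *weight* of that letter.

Fix a weighting $z$ and a track. Let $u_1,\dots,u_n$ be the letters of this track before $\#$, from left to right, with weights $x_1,\dots,x_n$. Let $v_1,\dots,v_{n'}$ be its letters after $\#$, from right to left, with weights $y_1,\dots,y_{n'}$. The *tests* of $z$ are the following words, for both tracks and all $j,l$ for which the weights exist:

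$$\begin{array}{ll}
(\mathrm T1)\quad\mathtt r^{x_1}\mathtt i^{y_1} &
(\mathrm T2)\quad\mathtt i^{x_2}\mathtt r^{y_1}\\[2pt]
(\mathrm T3)\quad\mathtt i^{x_j}\mathtt r^{x_{j+1}}\mathtt i^{y_{l+1}}\mathtt r^{y_l} &
(\mathrm T4)\quad\mathtt r^{x_j}\mathtt i^{x_{j+1}}\mathtt r^{y_{l+1}}\mathtt i^{y_l}\\[2pt]
(\mathrm T5)\quad\mathtt i^{x_j}\mathtt r^{x_{j+2}}\mathtt i^{y_{l+1}}\mathtt r^{y_l}\ \text{ if }u_j\ne v_l\qquad &
(\mathrm T6)\quad\mathtt i^{n}
\end{array}$$

In each test, the weights occur in the same order as in $z$. Hence one fixed finite automaton with operations produces exactly the tests of $z$ on its accepting runs over $z$. It guesses the track, the kind of test and at most four letters, and executes $\mathtt i$ or $\mathtt r$ on each $*$ belonging to a chosen letter. Its states verify the positions of these letters within the track and, for (T5), that $u_j\ne v_l$. No relation between $j$ and $l$ has to be checked. For (T6), it increments on each letter of the track before $\#$.

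The tester has a rule $pa\xrightarrow{f}q$ for each transition of this automaton and a rule $q\bot\xrightarrow{\mathtt n}\varepsilon$ for each accepting state. If $q_0$ is the initial state, its traces from $q_0z\bot$ to $\varepsilon$ are the tests of $z$. Let $\mathfrak P_0$ be the parallel RPRS consisting of the tester and the lender, and put

$$\kappa(z)=\mathrm{cost}\big((q_0z\bot,S),\{(\varepsilon,\varepsilon)\}\big).$$

Tests (T1) to (T4) serve to enforce $x_1<y_1<x_2<y_2<\cdots$. Given this order, (T5) compares letters with equal indices.

**Lemma 4.3.** If $z$ is a weighting of a skeleton that is not symmetric, then some test of $z$ has a paired shuffle with a word of $H$. In particular, $\kappa(z)\le1$.

*Proof.* Assume that Lemma 4.1 applies to no test. Choose a track on which the two projections differ, and let $h$ be the first index with $u_h\ne v_h$. Both projections lie in $\{0,1\}^*\diamond^3$, so $h$ exists and $h+2\le\min(n,n')$. We show by induction that

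$$x_j<y_j<x_{j+1}\qquad\text{for }1\le j\le h+1.$$

For $j=1$, this follows from (T1) and (T2), which are the words of Lemma 4.1 with $b=c=0$. Suppose that it holds for some $j\le h$. Since $x_j<y_j$, test (T3) with indices $(j,j)$ yields $x_{j+1}<y_{j+1}$. Since $y_j<x_{j+1}$, test (T4) with indices $(j+1,j)$ yields $y_{j+1}<x_{j+2}$.

We obtain $x_h<y_h$ and $y_{h+1}<x_{h+2}$. Thus Lemma 4.1 applies to (T5) with indices $(h,h)$, a contradiction. $\square$

**Lemma 4.4.** Let $k\ge1$. Every symmetric skeleton with more than $3k^2$ letters before $\#$ on each track has a weighting $z$ with $\kappa(z)>k$.

*Proof.* Put $N=10k^2$, and on both tracks let $x_j=N^{2j-1}$ and $y_j=N^{2j}$. All weights exceed $k$. For weights $w,w',w''$ we have

$$w>\max(w',w'')\implies w>3k^2(w'+w''+1).\tag{3}$$

Assume that some test has a shuffle of cost at most $k$ with a word of $H$. Then so does its reversal. Part 1 of Lemma 4.2 excludes (T6), and together with (3) it excludes (T2) and the reversal of (T1).

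Tests (T3) and (T5) and the reversal of (T4) have the form $\mathtt i^a\mathtt r^b\mathtt i^c\mathtt r^d$ with four distinct weights and $c>d$. By (3), part 2 of Lemma 4.2 applies, and its conclusion gives $a<d$ and $c<b$.

- For (T3), we get $x_j<y_l$ and $y_{l+1}<x_{j+1}$, that is, $j\le l$ and $l<j$.
- For (T4), we get $y_l<x_j$ and $x_{j+1}<y_{l+1}$, that is, $l<j$ and $j\le l$.
- For (T5), we get $x_j<y_l$ and $y_{l+1}<x_{j+2}$, that is, $j=l$. By symmetry, $u_j=v_l$.

Each case is contradictory. $\square$

We can now prove the lower bound. Hardness refers to many-one reductions.

**Theorem 4.5.** For the fixed system $\mathfrak P_0$ with two threads and one counter, the following problem is $\Sigma^0_2$-hard: given a regular language $L$, is $\{(\varepsilon,\varepsilon)\}$ boundedly reachable from $L\times\{S\}$? Moreover, no algorithm separates the instances in which the bound $1$ suffices from those in which no bound suffices.

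*Proof.* It is $\Sigma^0_2$-complete whether a deterministic Turing machine $M$ accepts only finitely many inputs [Soa87]. We assume that accepting configurations have no successor. Let $R_M$ consist of the pairs

$$(c_0;c_1;\dots;c_n,\quad c;c_0';\dots;c_{n-1}'),$$

where $c$ is an initial configuration of $M$, $c_n$ is accepting, and $c_j'$ is the successor of $c_j$. We encode both components over $\{0,1\}$ by a fixed-length code. The relation $R_M$ is effectively rational. The words $w$ with $(w,w)\in R_M$ are the accepting computations of $M$, one for each accepted input.

By Nivat's theorem [Niv68], we can compute a regular $K\subseteq\{0,1,\bar0,\bar1\}^*$ whose pairs of track projections form $R_M$. Consider the skeletons in

$$K\,\diamond^3\bar\diamond^3\,\#\,\diamond^3\bar\diamond^3\,\{0\bar0,1\bar1\}^*,$$

and let $L_M$ be the regular set of all $q_0z\bot$ such that $z$ is a weighting of one of them. After $\#$, both tracks carry the same word. Hence a symmetric skeleton in this set has the projection $w\diamond^3$ on both tracks, for an accepting computation $w$. Every accepting computation occurs in this way.

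Suppose that $M$ accepts finitely many inputs. For symmetric skeletons, test (T6) with the empty trace of the lender gives $\kappa(z)\le|w|+3$, and there are finitely many $w$. For all other skeletons, $\kappa(z)\le1$ by Lemma 4.3. If $M$ accepts infinitely many inputs, the cost is unbounded by Lemma 4.4.

For the last statement, use machines that erase their input and accept if a given machine halts on the empty tape. They accept either all inputs or none, and in the latter case the bound $1$ suffices. $\square$

Two stacks can be written as two unary branches below a binary root, with the tops of the stacks at the leaves. Prefix replacement rules then become ground rewrite rules. So the saturation method of [LL13] cannot yield a decision procedure for the systems from which it was adapted.

**Corollary 4.6.** Bounded reachability between regular tree languages is undecidable for a fixed ground tree rewriting system whose rules operate on one global counter.

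### 4.3 Cyclic Architectures

The construction only needs that the tester and the lender can pass resets to each other. They may do so through intermediate threads.

**Theorem 4.7.** If the supply graph of an architecture has a cycle, its bounded reachability problem is $\Sigma^0_2$-hard, even for a fixed system and a single target configuration.

*Proof.* Choose a shortest cycle and number its threads $1,\dots,\ell$, with indices taken modulo $\ell$. There are counters $c_1,\dots,c_\ell$ such that thread $j$ may increment $c_j$ and reset $c_{j+1}$. All other threads get no rules and remain in $\varepsilon$.

Suppose that $c_j=c_l$ with $j\ne l$. Then $l=j-1$, since otherwise the edge $j-1\to l$ closes a shorter cycle. Likewise $j=l-1$, so $\ell=2$ and Theorem 4.5 applies. We may thus assume that the counters are distinct.

Let thread $1$ be the tester and thread $2$ the lender. Threads $3,\dots,\ell$ are *relays* with the rules $U\xrightarrow{\mathtt i}V$ and $V\xrightarrow{\mathtt r}U$, which start and end in $U$. In thread $j$, we let $\mathtt i$ act on $c_j$ and $\mathtt r$ on $c_{j+1}$. The tester starts in $L_M$.

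If $M$ accepts finitely many inputs, the cost is again bounded. Test (T6) needs no help from other threads. In a paired shuffle, we let the relays $3,\dots,\ell$ each execute $\mathtt i\mathtt r$, in this order, after each reset of the lender. Then no counter exceeds $1$.

Conversely, take a path of cost at most $k$, and a factor in which threads $1$ and $2$ do not reset. Define $b_3=k$ and $b_{j+1}=k(b_j+2)$. In this factor, $c_2$ and $c_3$ are each incremented at most $k$ times. A relay with at most $b_j$ increments in the factor has at most $b_j+1$ resets there. By induction, $c_j$ is incremented at most $b_j$ times for $3\le j\le\ell+1$. Deleting the relay steps and identifying the counters therefore gives a path of $\mathfrak P_0$ of cost at most $k+b_{\ell+1}$. So if the new system is bounded, then $\mathfrak P_0$ is bounded on $L_M\times\{S\}$, and $M$ accepts finitely many inputs. $\square$

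## 5 Deciding Acyclic Architectures

In an acyclic architecture, help flows in only one direction. We first express this by arranging the threads in a pipeline. We then show how to measure the cost of producing a given supply of resets. Finally, we compute the sufficient supplies from the end of the pipeline to its beginning.

### 5.1 Pipelines

**Definition 5.1 (Stage).** A *stage* $\mathfrak T$ over $\Lambda$ is a pushdown system in which each rule also carries an input and an output, both from $\Lambda\cup\{\varepsilon\}$. For a configuration $v$ and $D\subseteq\Lambda^*$, let

$$\mathrm{Out}^{\mathfrak T}_k(v,D)={\downarrow}\{\text{outputs of complete runs from }v\text{ with cost}\le k\text{ and input in }D\}.$$

This set is monotone in $k$ and $D$. For a stage without input, we abbreviate $\mathrm{Out}^{\mathfrak T}_k(v,\{\varepsilon\})$ to $\mathrm{Out}^{\mathfrak T}_k(v)$.

Fix a system that conforms to an acyclic architecture, numbered so that each supply edge $j\to l$ has $j<l$. Let the target set be $B=\bigcup_{t=1}^b B_1^t\times\dots\times B_m^t$. The alphabet $\Lambda$ consists of the subsets of $\Gamma$ and the *tags* $1,\dots,b$. The *reset set* of a step with operation $f$ is $f^{-1}(\mathtt r)$.

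The stage $\mathfrak T_j$ simulates thread $j$ as in Section 3, on its own copy of $\Gamma$, and outputs the reset set of each simulated step. In the main state, it may also read a letter $C\subseteq\Gamma$, reset the counters in $C$, and output $C$. To finish, it reads a tag $t$, outputs $t$, and performs the final check for $B_j^t$.

For a configuration $\bar u$ and $k\in\mathbb N$, define

$$D_0=\{\varepsilon,1,\dots,b\},\qquad D_j=\mathrm{Out}^{\mathfrak T_j}_k(p_0u_j\bot,D_{j-1}).\tag{4}$$

**Lemma 5.2.** If $\mathrm{cost}(\bar u,B)\le k$, then $D_m\ne\emptyset$. If $D_m\ne\emptyset$, then $\mathrm{cost}(\bar u,B)\le mk$.

*Proof.* Let $\pi$ be a path of cost at most $k$ into the product with tag $t$. Let $s_j$ list the reset sets of the steps of threads $1,\dots,j$ in $\pi$. By following the order of $\pi$, the stage $\mathfrak T_j$ has a complete run with input $s_{j-1}t$ and output $s_jt$. If thread $j$ increments $c$, then only threads $1,\dots,j$ can reset $c$. So this run contains all resets of $c$ in $\pi$ and a subset of its increments. Its cost is at most $k$, and induction gives $s_jt\in D_j$.

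Now let $D_m\ne\emptyset$. Going backwards, we find complete runs $\rho_m,\dots,\rho_1$ of the stages, each of cost at most $k$, such that the input of $\rho_j$ is a subword of the output of $\rho_{j-1}$ and the input of $\rho_1$ lies in $D_0$. Each run reads and writes exactly one tag, so all runs use the same tag. We construct interleavings $\pi_j$ of the paths simulated by $\rho_1,\dots,\rho_j$ with two properties:

- The output of $\rho_j$ without its tag is a subword of the sequence of reset sets of $\pi_j$.
- In a factor of $\pi_j$ without a reset of $c$, each thread increments $c$ at most $k$ times.

Let $\pi_0$ be empty. Given $\pi_{j-1}$, select steps whose reset sets spell the input of $\rho_j$ without its tag. Insert the steps of thread $j$ so that they are ordered relative to the selected steps as in $\rho_j$. The first property is immediate. For the earlier threads, the second is inherited from $\pi_{j-1}$. For thread $j$, restrict a factor without a reset of $c$ to the selected and inserted steps. Up to auxiliary steps, this is a factor of $\rho_j$ without a reset of $c$, so it has at most $k$ increments of $c$.

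The path $\pi_m$ ends in $B$ and has cost at most $mk$. $\square$

### 5.2 The Cost of Producing an Ideal

A stage may have to offer arbitrarily long outputs from one configuration while keeping its own cost bounded. We reduce the cost of doing so to a reachability cost. The first step follows Zetzsche's reduction of ideal inclusion to simultaneous unboundedness [Zet15].

**Lemma 5.3.** For a stage $\mathfrak T$ without input and an ideal $I$, the function

$$h_I(v)=\inf\{k\mid I\subseteq\mathrm{Out}^{\mathfrak T}_k(v)\}$$

is effectively regular.

*Proof.* Let $\Theta_1^*,\dots,\Theta_\ell^*$ be the starred atoms of $I$. A finite automaton can guess a subword of the output that is built like $I(n)$, but with an arbitrary exponent for each $\vartheta_j$. It signals the *event* $j$ whenever it completes a copy of $\vartheta_j$. We replace $\mathfrak T$ by its product with this automaton, and add the initial state of the automaton to $v$. By (1), $h_I(v)\le k$ holds exactly if, for every $n$, some complete run from $v$ of cost at most $k$ contains each event at least $n$ times.

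Call a run *self-sufficient* if it resets every counter that it increments. A type $(p,X,q)$ is *$j$-pumpable* if there are a stack word $\alpha$ and self-sufficient runs $x$ from $pX$ to $pX\alpha$ and $y$ from $q\alpha$ to $q$ such that event $j$ occurs in $x$ or $y$.

This property is decidable. Record in the state which counters have been incremented, which have been reset, and whether $j$ has occurred. For each value of this record, the words $\alpha$ that admit a run $x$ form an effectively regular set, and so do those that admit a run $y$ [Büc64, BEM97]. It remains to test finitely many intersections for emptiness. We fix witnesses $x,y$ for each $j$ and each $j$-pumpable type, and let $C$ bound $|x|+|y|$ for all of them.

Let $h'(v)$ be the least cost of a complete run from $v$ that has, for each $j$, a phase of $j$-pumpable type. A pushdown system can guess such phases. At the start of a phase of type $(p,X,q)$, it records $j$ in its state and inserts below $X$ a marker that can be removed only in state $q$. Final states require that all $j$ are recorded. By Theorem 3.2, $h'$ is effectively regular. It suffices to prove

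$$h'(v)\le h_I(v)\le h'(v)+2\ell C.$$

For the first inequality, let $h_I(v)\le k$ and $v=p'w$. Take a complete run of cost at most $k$ that contains each event at least $n$ times. Label each phase by its type and by the counter values at its beginning and end. The number of labels is bounded independently of $n$.

Fix $j$, and let $e(\varphi)$ count the events $j$ in a phase $\varphi$. Let $d\ge1$ bound the number of children. Some root has $e\ge n/|w|$. Every inner node $\varphi$ has a child with $e\ge(e(\varphi)-1)/d$, and leaves have $e\le1$. So for large $n$, some branch carries more distinct values of $e$ than there are labels. On it, we find nested phases $\varphi=x\varphi'y$ and $\varphi'$ with equal labels and $e(\varphi)>e(\varphi')$. The counter values at the two ends of $x$ agree, so $x$ is self-sufficient. The same holds for $y$. Hence the type of $\varphi$ is $j$-pumpable. One large $n$ works for all $j$, which gives $h'(v)\le k$.

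For the second inequality, take a complete run of cost $k$ with phases $\varphi_j$ of $j$-pumpable type, and let $x_j,y_j$ be the fixed witnesses. For $j=1,\dots,\ell$ in turn, replace $\varphi_j$ by $x_j^n\varphi_jy_j^n$. Phases are nested or disjoint, so the other chosen phases remain phases of the same type. The result is a complete run with each event at least $n$ times.

Consider a factor of this run without a reset of $c$. It contains at most $k$ increments of $c$ from the original run. If $x_j$ increments $c$, it also resets $c$, so the factor overlaps at most two copies of $x_j$. The same holds for $y_j$. The cost is therefore at most $k+2\ell C$ for every $n$. $\square$

### 5.3 Computing Sufficient Supplies

Let $\mathcal G\subseteq\mathcal D$ be upward closed under inclusion. A *basis* of $\mathcal G$ is a finite set $\mathcal E\subseteq\mathcal G$ such that every member of $\mathcal G$ includes a member of $\mathcal E$. By Theorem 3.3, a basis exists, and its members can be given as finite unions of ideals.

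For a stage $\mathfrak T$ and a regular set $V$ of configurations, define

$$\mathrm{Pre}(\mathfrak T,V,\mathcal G)=\{D\in\mathcal D\mid\exists k\ \forall v\in V:\ \mathrm{Out}^{\mathfrak T}_k(v,D)\in\mathcal G\}.$$

This family is again upward closed. To compute a basis, we use the following test, in which the permitted inputs grow with the bound.

**Lemma 5.4.** Given $\mathfrak T$, $V$, a basis $\mathcal E$ of $\mathcal G$, and an effectively regular function $g$ on $\Lambda^*$, it is decidable whether

$$\exists k\ \forall v\in V:\quad\mathrm{Out}^{\mathfrak T}_k(v,[g\le k])\in\mathcal G.\tag{5}$$

*Proof.* By monotonicity, (5) depends only on the $\approx$-class of $g$. So we may assume that $g$ is the function of a B-automaton. Let $\mathfrak T'$ simulate $\mathfrak T$, guess its input, and run this automaton on the input with separate counters. Then $\mathrm{Out}^{\mathfrak T'}_k(v)=\mathrm{Out}^{\mathfrak T}_k(v,[g\le k])$. With the functions $h_I$ for $\mathfrak T'$, condition (5) says that

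$$\min_{E\in\mathcal E}\ \max_{I\text{ listed in }E}\ h_I$$

is bounded on $V$. This is decidable by Lemma 5.3 and Theorem 3.1. $\square$

The next proof follows the scheme of Valk and Jantzen [VJ85, Gou09], which collects members until a test shows that none is missing. Here, Lemma 5.4 provides both the membership test and the test for completeness.

**Lemma 5.5.** From $\mathfrak T$, $V$ and a basis of $\mathcal G$, one can compute a basis of $\mathcal H=\mathrm{Pre}(\mathfrak T,V,\mathcal G)$.

*Proof.* Membership of a given $D$ in $\mathcal H$ is condition (5) for the function that is $0$ on $D$ and $\infty$ elsewhere.

Next, let $\mathcal I$ be a finite set of ideals. We show how to decide whether some $D\in\mathcal H$ includes no ideal of $\mathcal I$. Put

$$g_I(s)=\inf\{n\mid I(n)\not\sqsubseteq s\},\qquad g=\max_{I\in\mathcal I}g_I.$$

The set $[g\le n]$ is downward closed and contains none of the words $I(n)$, so it includes no ideal of $\mathcal I$. Conversely, suppose that $D\in\mathcal D$ includes no ideal of $\mathcal I$. By (1), there is an $n$ with $I(n)\notin D$ for all $I\in\mathcal I$, and then $D\subseteq[g\le n]$. Our question is therefore whether $[g\le n]\in\mathcal H$ for some $n$. By monotonicity, this is condition (5).

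To apply Lemma 5.4, we check that $g_I$ is effectively regular. An S-automaton guesses a subword of $s$ that is built like $I(n)$, with an arbitrary positive exponent for each $\vartheta_j$. It increments once per copy of $\vartheta_j$, and checks and resets its counter at the end of each starred atom. Its value is $g'(s)=\sup\{n\mid I(n)\sqsubseteq s\}$, also when $I$ has no starred atom. We have $g'\le g_I\le g'+1$, so Theorem 3.1 applies.

The algorithm maintains a finite set $\mathcal F\subseteq\mathcal H$, initially empty. It asks whether some $D\in\mathcal H$ includes no member of $\mathcal F$. This is decided by running the preceding test for every choice of one ideal from each member of $\mathcal F$. If there is no such $D$, then $\mathcal F$ is a basis. Otherwise, we find one by enumerating finite unions of ideals and add it to $\mathcal F$. No added language includes an earlier one, so the algorithm terminates by Theorem 3.3. $\square$

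**Theorem 5.6.** Bounded reachability between recognizable sets is decidable for parallel RPRS with an acyclic supply graph. One algorithm works for all such architectures.

*Proof.* The products that make up $A$ can be treated separately, so let $A=A_1\times\dots\times A_m$. For $0\le j\le m$, let $\mathcal G_j$ contain $D\in\mathcal D$ if there is a $k$ with the following property: for all $u_{j+1}\in A_{j+1},\dots,u_m\in A_m$, the recursion (4), started with $D_j=D$, yields $D_m\ne\emptyset$. These families are upward closed, and $\mathcal G_m$ has the basis $\{\{\varepsilon\}\}$. We claim that

$$\mathcal G_{j-1}=\mathrm{Pre}(\mathfrak T_j,\ p_0A_j\bot,\ \mathcal G_j).$$

The inclusion from left to right follows from the definitions. For the converse, let $k$ witness that $D$ belongs to the right-hand side. For each $u_j\in A_j$, the set $\mathrm{Out}^{\mathfrak T_j}_k(p_0u_j\bot,D)$ includes a member $E$ of a fixed basis of $\mathcal G_j$. Each $E$ has a bound $k_E$ witnessing $E\in\mathcal G_j$. The maximum of $k$ and the finitely many $k_E$ does not depend on $u_j$, and it witnesses $D\in\mathcal G_{j-1}$.

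Thus $m$ applications of Lemma 5.5 give a basis of $\mathcal G_0$. By Lemma 5.2, $B$ is boundedly reachable from $A$ exactly if $\{\varepsilon,1,\dots,b\}\in\mathcal G_0$. $\square$

## 6 Short Paths and the Classification

The definition of bounded reachability quantifies over a bound, an initial configuration and a path. This only places the problem in $\Sigma^0_3$. To match the lower bound, we show that the last quantifier can be bounded. If the permitted cost is large, only a small fraction of the steps are resets that are needed to respect it. We mark these resets and shorten the path elsewhere, by an argument in the style of Ogden's lemma [Ogd68].

**Lemma 6.1.** For each pushdown system there is a constant $C$ with the following property. If a complete run from $pw$ has $\mu$ marked steps and more than $C(\mu+|w|)$ steps, then some proper subsequence is a complete run from $pw$ and contains all marked steps.

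*Proof.* If two distinct nested phases have the same type and the same marked steps, we replace the outer one by the inner one. Assume that there is no such pair. Let $\tau$ be the number of types, and let $d$ bound the number of children.

The nonempty sets of marked steps of phases are pairwise nested or disjoint, so there are at most $2\mu$ of them. Each belongs to a chain of at most $\tau$ phases. The phases without a marked step form at most $|w|+2\mu\tau d$ subtrees, each with at most $\tau$ levels. Steps correspond to phases, so the run has at most $2\mu\tau+(|w|+2\mu\tau d)(d+1)^\tau$ steps. $\square$

We write $|\bar u|$ for the total length of the components of $\bar u$.

**Lemma 6.2.** For each parallel RPRS and recognizable set $B$ there is a constant $K$ such that the following holds for all $k\ge K$. If $\mathrm{cost}(\bar u,B)\le k$, then some path from $\bar u$ into $B$ has cost at most $k$ and length at most $K(|\bar u|+1)$.

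*Proof.* For each product in $B$, simulate the threads by pushdown systems as in Section 3. Let $C\ge1$ satisfy Lemma 6.1 for all these systems, and put $K=4Cm(|\Gamma|+1)$. Choose a product that is reachable from $\bar u$ with cost at most $k$. Among the interleavings of complete runs from $p_0u_1\bot,\dots,p_0u_m\bot$ that have cost at most $k$, take a shortest one. Let $N$ be its length.

For each counter $c$, mark an inclusion-minimal set of resets of $c$ such that every factor avoiding this set has at most $k$ increments of $c$. These marks cut the run into gaps. By minimality, the two gaps adjacent to any mark together contain more than $k$ increments of $c$. Each gap is adjacent to at most two marks, so there are at most $2N/k$ marks for $c$. In total there are $\mu\le2|\Gamma|N/k$ marks.

Deleting unmarked steps keeps the cost at most $k$. Hence Lemma 6.1 cannot shorten the run of any thread. Summing over the threads gives

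$$N\le C(m\mu+|\bar u|+m)\le N/2+C(|\bar u|+m).$$

So $N\le K(|\bar u|+1)$, and the simulated path is no longer than this. $\square$

**Theorem 6.3.** The bounded reachability problem of an architecture, for recognizable initial and target sets, is decidable if the supply graph is acyclic and $\Sigma^0_2$-complete otherwise. The problem of Theorem 4.5 is $\Sigma^0_2$-complete as well.

*Proof.* By Lemma 6.2, $B$ is boundedly reachable from $A$ exactly if there is a $k$ such that every $\bar u\in A$ has a path into $B$ of cost at most $k$ and length at most $k(|\bar u|+1)$. For given $k$ and $\bar u$, this is decidable by exhaustive search. So the problem belongs to $\Sigma^0_2$. The remaining claims are Theorems 4.5, 4.7 and 5.6. $\square$

## 7 Conclusion

We classified bounded reachability between recognizable sets for every architecture of finitely many recursive threads. The decidability result of Lang and Löding extends exactly to the architectures in which threads cannot refresh each other's resources cyclically. A second thread and a single shared counter already make the problem $\Sigma^0_2$-complete, although ordinary reachability can still be checked for each thread separately.

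Two questions remain. First, our algorithm for acyclic architectures terminates by a well-quasi-order argument, and we have not determined the complexity of this case. Second, the classification treats an architecture as a whole. Our lender nests two loans in order to make two comparisons on one path. We do not know whether bounded reachability is decidable for one RPRS in parallel with the simpler lender of Section 2, which grants a single loan.
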